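# The Cost of Partitioning in Nonparametric Multivariate Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kasahara and Shimotsu (2007) identify a nonparametric mixture with $M$ components, and test for $M$, by partitioning the support of each variable into $R$ cells. We ask how much information the best partition retains. Information is measured by $\lambda$, the smallest squared canonical correlation between a continuously distributed variable and the component label. Cells may be arbitrary Borel sets. Some partition into $M$ cells always retains $\lambda^2$. An example shows that this bound is exact, constant included, as $M\to\infty$ with $R=M^{1+o(1)}$. For equal mixing proportions, $\lambda\le 1/M$ and $R\ge 2M$, the fraction of $\lambda$ that the best partition retains in the worst case is, up to absolute constants,

$$\min\Big\{1,\ \frac1M\log\Big(1+\frac{R}{\log(1/\lambda)}\Big)\Big\}.$$

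This carries the tight quantization bounds known for two distributions over to any number of components. For pairs of conditionally iid variables with bounded scores and $\lambda\le 1/(4M^2)$, partitioning multiplies the worst-case sample size for detecting the $M$th component by the inverse square of this fraction, again up to constants. This holds even when the partition and the test are tailored to the true distribution.

Key words and phrases: finite mixture; number of components; canonical correlation; quantization; reverse data-processing inequality

## 1 Introduction: finite mixture models and partitions of the support

Suppose that $X_1,\dots,X_k$ are independent given an unobserved label $\Theta\in\{1,\dots,M\}$, where $M\ge2$. Their distribution function is

$$F(x_1,\dots,x_k)=\sum_{m=1}^M\pi^m\prod_{j=1}^kF^{jm}(x_j),\qquad \pi^m=\mathbb P(\Theta=m)>0. \tag{1}$$

Kasahara and Shimotsu (2007) analyze (1) through contingency tables. Their identification argument uses a partition of each variable into $M$ cells such that the matrix of conditional cell probabilities is nonsingular. Their test for the number of components examines the rank of a two-way table $P^*$, which has $M+1$ rows and columns in their bivariate simulations. Both procedures depend on how far a matrix is from losing rank, and the analyst chooses the partition that defines this matrix. We study how far a good choice can improve them.

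The existing results on this choice are qualitative. Allman et al. (2009) show that linearly independent distributions remain independent on suitable bins. Kwon and Mbakop (2021) observe that a poor partition makes the procedure of Kasahara and Shimotsu (2014) underestimate $M$, and prove that a rank-preserving partition exists. Gassiat et al. (2018) obtain efficient estimators of the mixing proportions by refining the partition with the sample size. These results leave open how well conditioned a table of a given size can be made.

Tight quantitative results are available for two distributions. Bhatt et al. (2021) treat mutual information, and Pensia et al. (2024) treat a class of $f$-divergences. They show that $R$ cells retain a fraction of order $\min\{1,R/\log(1/\delta)\}$ of a small divergence $\delta$, and no more in the worst case. Their results for larger label sets concern a scalar divergence or pairwise discrimination. Neither controls rank: $M$ distributions can be far apart in pairs and still be linearly dependent. Barnes et al. (2020) bound the trace of the Fisher information of quantized data from above. A rank condition requires a lower bound in all directions at once.

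We prove two such lower bounds and construct mixtures that match them. When the components are strongly separated, a table with about $M$ cells per variable can square the smallest canonical correlation, and a well-chosen one never does worse. When they are weakly separated, $M$ and $\log(1/\lambda)$ enter through the formula in the abstract. Retaining a fixed fraction of the information can then require exponentially many cells in $M$. The loss also appears in the sample size needed by every test based on the table.

The main step is to build a partition with as few as $2M$ cells that is informative in every direction. We combine the barrier method of Batson et al. (2012) with a determinant argument. The latter is needed because each new cell must be cut from what the earlier cells have left, so the available vectors change at every step.

Two ranges are not fully resolved. For $1/M\ll\lambda\le M^{-1+o(1)}$, our bounds differ by a factor of order at most $\log M$. For $\lambda<1/M$, we do not determine the exact order when $R/M\to1$.

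Section 2 defines the information in a partition and relates it to $P^*$. Section 3 gives the guarantees, and Section 4 gives the matching examples. Section 5 treats tests for the number of components. The Appendix contains the proofs.

## 2 The information in a partition

Throughout, $c$ and $C$ denote positive absolute constants that may change between appearances, and $\asymp$ means equality up to such constants. The symbol $\succeq$ denotes the positive semidefinite order.

Let $X$ be one of the variables in (1), with component distributions $F^1,\dots,F^M$.

**Assumption 1** *The distributions $F^1,\dots,F^M$ have no atoms.*

Put $d=M-1$. Choose $\psi:\{1,\dots,M\}\to\mathbb R^d$ with $E\psi(\Theta)=0$ and $E\psi(\Theta)\psi(\Theta)'=I$. Then $1+\psi(m)'\psi(n)=1\{m=n\}/\pi^m$. Define

$$Y=E[\psi(\Theta)\mid X],\qquad J(X)=E\,YY'.$$

For a partition $\Xi$ of the real line into Borel sets $\Xi_1,\dots,\Xi_R$, define

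$$J(\Xi)=\sum_a p_a\,y_ay_a',\qquad p_a=\mathbb P(X\in\Xi_a),\quad y_a=E[Y\mid X\in\Xi_a].$$

Cells may be empty, and cells of probability zero are ignored. We have $0\preceq J(\Xi)\preceq J(X)\preceq I$. Let $\lambda(X)$ and $\lambda(\Xi)$ be the smallest eigenvalues of these matrices, and let $\bar\lambda(\Xi)=\operatorname{tr}J(\Xi)/d$.

The eigenvalues of $J(X)$ are the squared canonical correlations between $X$ and $\Theta$. Also, $Y$ is the score and $J(X)$ the Fisher information for the mixing proportions, parametrized as $\pi^m(1+\beta'\psi(m))$, at $\beta=0$. We have $\lambda(\Xi)>0$ exactly when the matrix $(F^m(\Xi_a))$ has rank $M$. This is the rank condition of Kasahara and Shimotsu (2007).

Now partition $X_1$ and $X_2$ by $\Xi^1$ and $\Xi^2$. Bayes' rule gives $F^m(\Xi_a)=p_a(1+\psi(m)'y_a)$. The two-way table therefore has entries

$$P^*_{a,b}=p^1_ap^2_b\,\big(1+(y^1_a)'y^2_b\big). \tag{2}$$

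Normalize them by $(p_a^1p_b^2)^{1/2}$. For equiprobable cells, this multiplies $P^*$ by a scalar. Since $\sum_ap_ay_a=0$, the $M$ leading singular values of the normalized table are $1$ and those of $J(\Xi^1)^{1/2}J(\Xi^2)^{1/2}$. The smallest of them, $\rho$, satisfies

$$\{\lambda(\Xi^1)\lambda(\Xi^2)\}^{1/2}\ \le\ \rho\ \le\ \{\bar\lambda(\Xi^1)\bar\lambda(\Xi^2)\}^{1/2}. \tag{3}$$

The second inequality bounds the nuclear norm of a product by the product of the Frobenius norms.

When $X_1$ and $X_2$ are conditionally iid, the counterpart of $\rho$ for the unpartitioned data is $\lambda(X)$. Our guarantees concern $\lambda(\Xi)$, and our examples bound the larger quantity $\bar\lambda(\Xi)$. By (3), both apply to $\rho$.

## 3 What the best partition always retains

**Proposition 1** *Suppose that Assumption 1 holds and $\lambda(X)\ge\lambda$. If $t\ge1$ is an integer and $R\ge\binom{M+t-1}{t}$, some partition into $R$ cells satisfies*

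$$\lambda(\Xi)\ge\frac{t\lambda^2}{1+(t-1)\lambda}.$$

*In particular, $M$ cells suffice for $\lambda(\Xi)\ge\lambda^2$.*

The partition imitates $t$ draws from the posterior distribution of $\Theta$. The idea is classical. For $t=1$, it is the squaring of correlations in a two-step Gibbs sampler (Liu et al., 1994). For general $t$, it is Maurey's empirical method (Pisier, 1981). Our contribution on this point is the example in Section 4.1, which shows that the squaring cannot be avoided.

For small $\lambda$, much more can be retained. Let $\pi_{\min}=\min_m\pi^m$.

**Proposition 2** *Suppose that Assumption 1 holds and $\lambda(X)\ge\lambda>0$. Put $L=\log\{1/(\lambda\pi_{\min})\}$. For every $R\ge M$, some partition into $R$ cells satisfies*

$$J(\Xi)\ \succeq\ c\,\Big(\frac{R-M+1}{R}\Big)^2\min\Big\{1,\frac{\log(1+R/L)}{M}\Big\}\,J(X).$$

**Remark 1**

1. Proposition 2 compares the whole information matrices, so one partition serves for every contrast of the mixing proportions. The squared factor is at least $1/4$ when $R\ge2M$.

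2. Assumption 1 is used only to replace a randomized assignment to cells by a partition. Without it, both propositions hold for randomized assignments.

3. No such guarantee holds if each cell must be an interval. Divide $[0,1]$ into $2n$ equal pieces, and take two equally likely components that are uniform on the odd and the even pieces. Then $\lambda(X)=1$. An interval of length $p$ contributes at most $p\min\{1,(2np)^{-2}\}\le1/(2n)$ to $J(\Xi)$. Thus $R$ intervals give $\lambda(\Xi)\le R/(2n)$.

## 4 Mixtures for which no partition does better

Both examples have $\pi^m=1/M$. We describe $X$ as a variable with finitely many values. To satisfy Assumption 1, spread each value uniformly over its own interval. The bounds apply to all Borel partitions of the resulting variable.

### 4.1 Strongly separated components

Fix $1\le s<M$. Given $\Theta=m$, let $X$ be a uniformly chosen $s$-element subset of $\{1,\dots,M\}$ that contains $m$. This is a limiting case of the subset mechanism used in local privacy (Ye and Barg, 2018).

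**Proposition 3** *In this mixture, $J(X)=\lambda_sI$ with $\lambda_s=(M-s)/\{s(M-1)\}$. Every partition into $R$ cells satisfies*

$$\bar\lambda(\Xi)\le\lambda_s^2\,\frac{\log R}{\log(M/s)-1+s/M}.$$

For instance, let $s=10$ and $M\to\infty$. The smallest canonical correlation of a conditionally iid pair tends to $0.1$. That of the best table tends to $0.01$, whether the table has $M$, $M+1$ or $100M$ cells per variable.

### 4.2 Weakly separated components

Let $0<\lambda\le1/(4M)$, and set

$$n=\max\Big\{1,\Big\lfloor\log_4\frac1{M^2\lambda}\Big\rfloor\Big\},\qquad a=\Big(\sum_{l=1}^n4^l\Big)^{-1},\qquad\theta^2=\frac{M\lambda}{na}.$$

Since $na\ge4^{-n}$, we have $\theta\le1$. If $\lambda\le1/(4M^2)$, we also have $\theta^2\le1/M$.

Let $X=(l,\xi)$, where $l\in\{1,\dots,n\}$ and $\xi\in\{-1,1\}^M$. Write $\bar\xi$ for the average of the coordinates of $\xi$, and define

$$\mathbb P(l,\xi\mid\Theta=m)=a4^l\,2^{-M}\big\{1+\theta2^{-l}(\xi_m-\bar\xi)\big\}. \tag{4}$$

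The information is spread equally over $n$ scales, with rarer observations carrying stronger signals. Geometric scales also underlie the two-distribution examples of Bhatt et al. (2021) and Pensia et al. (2024). Here a cell can make use of essentially one scale, and the benefit from the cells given to a scale grows only logarithmically in their number.

**Proposition 4** *In the mixture (4), $J(X)=\lambda I$ and $|Y|\le\theta/2$. Every partition into $R$ cells satisfies*

$$\bar\lambda(\Xi)\le\frac{144\,\lambda}{M-1}\log\Big(1+\frac Rn\Big).$$

For $n=1$, this is a bound of the type that Barnes et al. (2020) prove for sub-Gaussian scores.

### 4.3 The worst case

Define

$$\Lambda(M,R,\lambda)=\inf\ \sup_\Xi\lambda(\Xi).$$

The supremum is over partitions into $R$ cells. The infimum is over $M$-component mixtures with equal proportions that satisfy Assumption 1 and $\lambda(X)\ge\lambda$. For $0<\lambda\le1/M$, put

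$$\kappa=\min\Big\{1,\ \frac1M\log\Big(1+\frac R{\log(1/\lambda)}\Big)\Big\}. \tag{5}$$

**Corollary 1**

*(a) If $0<\lambda\le1/M$ and $R\ge2M$, then $\Lambda(M,R,\lambda)\asymp\kappa\lambda$.*

*(b) If $1/M\le\lambda\le1$ and $R\ge M$, then*

$$\frac\lambda4\min\Big\{1,\frac{\lambda\log R}{\log M}\Big\}\le\Lambda(M,R,\lambda)\le C\lambda\min\Big\{1,\frac{\lambda\log R}{\log(2+M\lambda)}\Big\}.$$

*For $0<\epsilon\le1$, the two sides agree within a factor $C/\epsilon$ when $\lambda\ge M^{-1+\epsilon}$.*

*(c) If $M\to\infty$, $s=M^{o(1)}$ and $M\le R\le M^{1+o(1)}$, then $\Lambda(M,R,\lambda_s)/\lambda_s^2\to1$.*

Part (a) describes three phases. The retained fraction grows linearly in $R$ up to about $\log(1/\lambda)$ cells. It then grows logarithmically. It reaches a fixed positive level only when $R/\log(1/\lambda)$ is exponential in $M$. For $M=2$, formula (5) has the order $\min\{1,R/\log(1/\lambda)\}$ found in the work on two distributions.

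## 5 Testing the number of components

A small singular value harms a test based on singular values. We now show that the loss in Corollary 1(a) affects all tests based on the table.

Let $H_0$ state that $(X_1,X_2)$ follows (1) with at most $M-1$ components, which are otherwise unrestricted. A test based on $N$ iid observations *detects* $F$ if its rejection probability is at most $1/4$ throughout $H_0$ and at least $3/4$ under $F$.

Let $N_\infty(F)$ be the least $N$ for which some test detects $F$. Let $N_R(F)$ be the least such $N$ when the test sees only the cells containing the observations, for some nonrandom partitions of $X_1$ and $X_2$ into $R$ cells each. The test and the partitions may be chosen with knowledge of $F$. These quantities therefore describe the power envelope, and we do not claim that one test attains them for all $F$.

Let $\mathcal F(M,\lambda)$ consist of the $M$-component mixtures with equal proportions and conditionally iid $X_1,X_2$ that satisfy Assumption 1, $\lambda(X_1)\ge\lambda$ and $|Y|\le1/2$.

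**Proposition 5** *If $0<\lambda\le1/(4M^2)$ and $R\ge2M$, then*

$$\sup_{F\in\mathcal F(M,\lambda)}N_\infty(F)\asymp\frac M{\lambda^2},\qquad\sup_{F\in\mathcal F(M,\lambda)}N_R(F)\asymp\frac M{\kappa^2\lambda^2}.$$

*A conditionally iid pair from (4) attains both orders.*

For example, take $\lambda=1/(4M^2)$. Every table with at most $2M$ cells per variable then needs at least $cM^2/\log^2M$ times as many observations as the unpartitioned data. Any fixed power of $M$ in place of $2M$ changes only the constant. If $M$ and $R$ are fixed and $\lambda\to0$, the ratio grows like $\{M\log(1/\lambda)/R\}^2$.

## 6 Appendix

We use two published results.

*Purification* (Dvoretzky et al., 1951). Let $F^1,\dots,F^M$ be atomless finite measures, and let $h_1,\dots,h_R$ be nonnegative measurable functions that sum to one. Then some measurable partition satisfies $F^m(\Xi_a)=\int h_a\,dF^m$ for all $m$ and $a$. Since $J(\Xi)$ depends on the partition only through these numbers, it suffices to construct randomized assignments.

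*Dual-set sparsification* (Boutsidis et al., 2014). Let $v_1,\dots,v_q\in\mathbb R^d$ and $u_1,\dots,u_q\in\mathbb R^{p}$ satisfy $\sum v_iv_i'=I_d$ and $\sum u_iu_i'=I_p$. For each integer $r$ with $d<r\le q$, there are weights $s_i\ge0$, at most $r$ of them nonzero, such that

$$\sum s_iv_iv_i'\succeq(1-\sqrt{d/r})^2I,\qquad\sum s_iu_iu_i'\preceq(1+\sqrt{p/r})^2I.$$

We also use $\log(1+Ax)\le A\log(1+x)$, for $A\ge1$ and $x\ge0$, without comment.

### 6.1 Proof of Proposition 1

Given $X$, draw $\Theta_1,\dots,\Theta_t$ independently from the conditional distribution of $\Theta$. Let $Z$ be the resulting multiset. It has at most $\binom{M+t-1}t$ values.

Fix a unit vector $w$. Put $x=w'J(X)w\ge\lambda$ and $S=t^{-1}\sum_iw'\psi(\Theta_i)$. Then $S$ is a function of $Z$, and

$$E[S\mid X]=w'Y,\qquad E[S\,w'Y]=x,\qquad ES^2=x+(1-x)/t.$$

The Cauchy–Schwarz inequality gives

$$E\big[E(w'Y\mid Z)^2\big]\ge\frac{x^2}{ES^2}=\frac{tx^2}{1+(t-1)x}.$$

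The right side increases in $x$. Purification completes the proof. $\square$

### 6.2 Proof of Proposition 2

Let $U=J(X)^{-1/2}Y$, so that $EUU'=I$. Because $|\psi(m)|^2\le1/\pi^m$, we have $|U|\le(\lambda\pi_{\min})^{-1/2}$. The event $\{|U|>1/2\}$ is therefore covered by the shells

$$\mathcal S_l=\{2^{l-1}<|U|\le2^l\},\qquad l=0,\dots,b-1,$$

for an integer $b\le CL$.

A *soft cell* is a measurable function $h$ of $X$ with values in $[0,1]$. Set $v(h)=E[hU]/(Eh)^{1/2}$, with $v(h)=0$ if $Eh=0$. The matrix $v(h)v(h)'$ is homogeneous of degree one in $h$.

A *packing* is a finite list of soft cells whose sum is at most one. Its information is $G=\sum_iv(h_i)v(h_i)'$. The Cauchy–Schwarz inequality gives $G\preceq I$. By adding the remaining cell and purifying, a packing of size $R-1$ yields a partition with

$$J(\Xi)\succeq J(X)^{1/2}\,G\,J(X)^{1/2}. \tag{6}$$

We first produce one random cell. Below, $\mathbb E$ denotes expectation over the choice of the cell.

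**Lemma 1** *Let $n\ge1$ and $\tau=c\min\{1,d^{-1}\log(1+n/b)\}$, for a sufficiently small absolute constant $c$. For every soft cell $r$ with $E[rUU']\succeq I/2$, there is a random soft cell $h\le r$ such that $\mathbb Eh\le1/n$ pointwise and $n\,\mathbb E[v(h)v(h)']\succeq\tau I$.*

*Proof.* Let $p=\min\{1/2,b/n\}$. Let $t\ge0$ be the upper $p$-quantile of the standard normal distribution, whose density is $\phi$. Draw $l$ uniformly from $\{0,\dots,b-1\}$ and, independently, $g\sim N(0,I_d)$. Set

$$h=r\,1_{\mathcal S_l}\,1\{g'U\ge t|U|\}.$$

Gaussian caps of this form are used in private mean estimation (Asi et al., 2022). Pointwise, $\mathbb Eh\le p/b\le1/n$.

For unit vectors $u$ and $w$,

$$\mathbb E[(w'g)1\{g'u\ge t\}]=\phi(t)\,w'u,\qquad\mathbb E[(w'g)^21\{g'u\ge t\}]=p+t\phi(t)(w'u)^2.$$

On $\mathcal S_l$ we have $|U|\le2^l\le2|U|$. It follows that

$$\mathbb E\big[2^l(w'g)\,E(h\,w'U)\big]\ge\frac{\phi(t)}bE\big[r(w'U)^21\{|U|>1/2\}\big]\ge\frac{\phi(t)}{4b},$$

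$$\mathbb E\big[4^l(w'g)^2Eh\big]\le\frac4b\{pd+t\phi(t)\}.$$

Let $\zeta=\phi(t)/p$. This is the mean of a standard normal variable conditioned to exceed $t$, so $\zeta\ge\max\{t,\sqrt{2/\pi}\}$. By the Cauchy–Schwarz inequality,

$$n\,\mathbb E(w'v(h))^2\ge\frac{np}b\cdot\frac{\zeta^2}{64(d+\zeta^2)}.$$

Since $p\ge\phi(t+1)$, we have $\zeta^2\ge c\log(1/p)$. If $n\ge2b$, the lower bound is thus at least $c\min\{1,d^{-1}\log(n/b)\}$. If $n<2b$, it is at least $cn/(bd)$. Both cases give the claim. $\square$

**Lemma 2** *Let $T\ge30d$ be an integer, and let $\tau$ be as in Lemma 1 with $n=6T$. Some packing of size $2T$ has $G\succeq(\tau/216)I$.*

*Proof.* Write $z(h)=(n/\tau)^{1/2}v(h)$ and $W(h)=nE[hUU']$. For a packing $\mathcal P$, let $A(\mathcal P)=\sum_{h\in\mathcal P}z(h)z(h)'$.

*Step 1: a packing whose determinant is hard to increase.* Let $D<\infty$ be the supremum of $\det(dI+A(\mathcal P))$ over packings of size $T$. Choose a packing $\mathcal P_0$ of size $T$ that attains at least $D/2$, and put $A_0=A(\mathcal P_0)$. We claim that every packing $\mathcal P$ of size $T$ satisfies

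$$\log\det(dI+A_0+A(\mathcal P))-\log\det(dI+A_0)\le3d. \tag{7}$$

Halving all the cells of $\mathcal P_0$ and $\mathcal P$ gives a packing of size $2T$. Its determinant is at least $2^{-d}\det(dI+A_0+A(\mathcal P))$.

For any matrix $S=dI+\sum_iz_iz_i'$, we have $\sum_iz_i'S^{-1}z_i\le d$. Deleting $z_i$ multiplies $\det S$ by $1-z_i'S^{-1}z_i$. As long as more than $T$ cells remain, one can therefore be deleted at a cost of a factor no smaller than $1-d/T$. After $T$ deletions, the total factor is at least $(1-d/T)^T\ge4^{-d}$. Hence

$$\det(dI+A_0+A(\mathcal P))\le8^dD\le16^d\det(dI+A_0),$$

which proves (7).

*Step 2: a second packing.* We choose $h_1,\dots,h_T$ in turn, using the barriers of Batson et al. (2012). The treatment of increments of higher rank follows de Carli Silva et al. (2016). Put

$$r_j=1-\sum_{i\le j}h_i,\qquad A_j=A_0+\sum_{i\le j}z(h_i)z(h_i)',\qquad B_j=\sum_{i\le j}W(h_i).$$

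Let $u_j=2d+2j$ and $\ell_0=-d$. We maintain $r_j\ge0$, $A_j\succ\ell_jI$, $B_j\prec u_jI$, and

$$\operatorname{tr}(A_j-\ell_jI)^{-1}\le1,\qquad\operatorname{tr}(u_jI-B_j)^{-1}\le1/2. \tag{8}$$

These conditions hold for $j=0$. Suppose that they hold for some $j<T$. Since $u_j\le3T=n/2$, we have $E[r_jUU']=I-B_j/n\succeq I/2$. Thus Lemma 1 applies to $r_j$.

Define

$$H=\big(A_j-(\ell_j+\tfrac19)I\big)^{-1},\qquad Q=(u_{j+1}I-B_j)^{-1}.$$

By (8), $A_j-\ell_jI\succeq I$. Therefore $0\prec H\preceq\frac98(A_j-\ell_jI)^{-1}$. Also, $\operatorname{tr}Q\le1/2$. Set

$$\alpha(h)=\frac{z(h)'H^2z(h)}{\operatorname{tr}H^2},\qquad\beta(h)=\frac{\operatorname{tr}(Q^2W(h))}{\operatorname{tr}Q^2}+\frac{\operatorname{tr}(QW(h))}{\operatorname{tr}Q}.$$

The random cell of Lemma 1 has $\mathbb Ezz'\succeq I$ and $\mathbb EW\preceq I$. Hence $\mathbb E\alpha\ge1$ and $\mathbb E\beta\le2$, and some $h\le r_j$ satisfies $3\alpha(h)\ge1+\beta(h)$. Take $h_{j+1}=h/(1+\beta(h))$. Then $r_{j+1}\ge0$, and homogeneity gives

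$$\alpha(h_{j+1})\ge1/3,\qquad\beta(h_{j+1})\le1.$$

Write $z=z(h_{j+1})$ and $W=W(h_{j+1})$.

Consider first the upper barrier. The positive semidefinite matrix $Z=Q^{1/2}WQ^{1/2}$ has trace at most $1/2$. So $B_{j+1}\prec u_{j+1}I$ and $(I-Z)^{-1}\preceq I+2Z$. Consequently,

$$\operatorname{tr}(u_{j+1}I-B_{j+1})^{-1}\le\operatorname{tr}Q+2\operatorname{tr}(Q^2W)\le\operatorname{tr}Q+2\operatorname{tr}Q^2\le\operatorname{tr}(u_jI-B_j)^{-1}.$$

The last step uses $1/x-1/(x+2)\ge2/(x+2)^2$.

For the lower barrier there are two cases. We track $\Delta_j=\log\det(A_j-\ell_jI)$.

(i) If $z'Hz\le2$, set $\ell_{j+1}=\ell_j+1/9$. The Sherman–Morrison formula gives

$$\operatorname{tr}(A_{j+1}-\ell_{j+1}I)^{-1}=\operatorname{tr}H-\frac{z'H^2z}{1+z'Hz}\le\operatorname{tr}H-\frac19\operatorname{tr}H^2\le\operatorname{tr}(A_j-\ell_jI)^{-1}.$$

The last step uses $1/x-1/(x+1/9)\le1/(9x^2)$. In this case, $\Delta_{j+1}-\Delta_j\ge-\log\det(I+H/9)\ge-1/8$.

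(ii) If $z'Hz>2$, set $\ell_{j+1}=\ell_j$. The lower conditions persist because $A_{j+1}\succeq A_j$. In this case,

$$\Delta_{j+1}-\Delta_j=\log\{1+z'(A_j-\ell_jI)^{-1}z\}\ge\log(25/9)>1.$$

*Step 3: counting the two cases.* Suppose that case (i) occurs $T_1$ times. Since $\ell_T\ge-d$, inequality (7) gives

$$(T-T_1)-T_1/8\le\Delta_T-\Delta_0\le3d\le T/10.$$

Thus $T_1\ge4T/5$, and $\ell_T=-d+T_1/9\ge T/18$. Halve the cells of $\mathcal P_0$ and $h_1,\dots,h_T$. The resulting packing has

$$G=\frac\tau{2n}A_T\succeq\frac\tau{216}I.\qquad\square$$

To finish the proof of Proposition 2, take $T=30R$. Then $\tau\ge c\min\{1,M^{-1}\log(1+R/L)\}$. Let $v_1,\dots,v_{60R}$ be the vectors of the packing in Lemma 2. It remains to select at most $R-1$ of them.

Suppose that $R>M$. Apply dual-set sparsification to the vectors $G^{-1/2}v_i$ and the standard basis of $\mathbb R^{60R}$, with $r=R-1$. Its second inequality says that every weight is at most $(1+\sqrt{90})^2$. The cells with nonzero weights, taken without their weights, therefore have information at least

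$$c\Big(1-\sqrt{\tfrac{M-1}{R-1}}\Big)^2G\ \succeq\ c\Big(\frac{R-M+1}R\Big)^2G.$$

If $R=M$, select $d$ vectors whose determinant has the largest absolute value. By Cramer's rule, every $v_i$ is a linear combination of them with coefficients in $[-1,1]$. By the Cauchy–Schwarz inequality, the selected cells have information at least $G/(60Rd)\succeq G/(60R^2)$.

In both cases, (6) gives the result. $\square$

### 6.3 Proof of Proposition 3

The set $X$ is uniformly distributed, and $\Theta$ is uniform on $X$ given $X$. Thus $Y=s^{-1}\sum_{m\in X}\psi(m)$. The variance formula for sampling without replacement gives $J(X)=\lambda_sI$.

Put $K=M/s$, so that $\lambda_s=(K-1)/(M-1)$. Fix a cell $\Xi_a$, and let $x_m=K\,\mathbb P(m\in X\mid\Xi_a)$. These numbers lie in $[0,K]$ and have average one. Since $\mathbb P(\Theta=m\mid\Xi_a)=x_m/M$,

$$|y_a|^2=M^{-1}\sum_m(x_m-1)^2.$$

Maclaurin's inequality gives $E\prod_{m\in X}x_m\le1$. Let $\eta(x)=x\log x-x+1$. By Jensen's inequality,

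$$\frac1K\sum_m\eta(x_m)=E\Big[\log\prod_{m\in X}x_m\ \Big|\ \Xi_a\Big]\le\log\frac1{p_a}.$$

The function

$$\frac{\eta(x)}{(x-1)^2}=\int_0^1\frac{1-u}{1+u(x-1)}\,du$$

is decreasing. Hence $(x_m-1)^2\le(K-1)^2\eta(x_m)/\eta(K)$. Sum over the cells and use $\sum_ap_a\log(1/p_a)\le\log R$. This gives

$$\bar\lambda(\Xi)\le\frac{(K-1)^2}{M(M-1)}\,\frac K{\eta(K)}\log R\le\frac{\lambda_s^2\log R}{\log K-1+1/K}.\qquad\square$$

### 6.4 Proof of Proposition 4

Under (4), $l$ and $\xi$ are independent, $\mathbb P(l)=a4^l$, and $\xi$ is uniform. Bayes' rule gives

$$Y=\theta2^{-l}M^{-1/2}\,\Psi\xi,\qquad\Psi=M^{-1/2}(\psi(1),\dots,\psi(M)).$$

Here $\Psi\Psi'=I_d$. It follows that $|Y|\le\theta/2$ and $J(X)=(\theta^2na/M)I=\lambda I$.

Fix a cell $\mathcal C$ of positive probability. Put

$$x_l=\mathbb P(\mathcal C\mid l),\qquad x_*=\max_lx_l,\qquad S=\sum_l4^lx_l,$$

so that $\mathbb P(\mathcal C)=aS$. For a unit vector $w$ and $x_l>0$, Jensen's inequality gives $\exp\{tE(w'\xi\mid\mathcal C,l)\}\le e^{t^2/2}/x_l$. Optimizing over $t$ and $w$ yields

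$$|E(\xi1_{\mathcal C}\mid l)|\le\sqrt2\,\omega(x_l),\qquad\omega(x)=x\sqrt{\log(e/x)},\quad\omega(0)=0.$$

The function $\omega$ increases on $[0,1]$.

Define the real number $l_0$ by $4^{l_0}=S/x_*$. Then $x_l\le x_*\min\{1,4^{l_0-l}\}$. For $j\ge0$,

$$2^j\omega(4^{-j}x_*)\le2^{-j}\sqrt{1+j\log4}\ \omega(x_*).$$

The coefficient on the right decreases in $j$, and its sum over $j=0,1,\dots$ is at most $4$. Treating $l\le l_0$ and $l>l_0$ separately, we obtain

$$\sum_l2^l\omega(x_l)\le(2+4)\,2^{l_0}\omega(x_*).$$

The contribution of $\mathcal C$ to $\operatorname{tr}J(\Xi)$ is therefore

$$\frac{|E(Y1_{\mathcal C})|^2}{\mathbb P(\mathcal C)}\le\frac{2a^2\theta^2\{\sum_l2^l\omega(x_l)\}^2}{MaS}\le\frac{72\lambda}n\,x_*\log\frac e{x_*}.$$

For each $l$, the numbers $x_l$ sum to one over the cells. The average of $x_*$ over the $R$ cells is thus at most $\min\{1,n/R\}$. The function $x\log(e/x)$ is concave and increasing on $[0,1]$. Hence

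$$\sum_{\mathcal C}x_*\log\frac e{x_*}\le\min\{n,R\}\log\big(e\max\{1,R/n\}\big)\le2n\log(1+R/n).$$

This gives $\operatorname{tr}J(\Xi)\le144\lambda\log(1+R/n)$. $\square$

### 6.5 Proof of Corollary 1

Part (c) follows from Propositions 1 and 3.

For the lower bound in (b), use Proposition 1 with $t=\lfloor\log R/\log M\rfloor$. This is allowed because $\binom{M+t-1}t\le M^t$. The resulting bound is at least $(\lambda/2)\min\{1,t\lambda\}$, and $t\ge\log R/(2\log M)$.

For the upper bound in (b), let $K_0=1+(M-1)\lambda\in[3/2,M]$ and $s=\lfloor M/K_0\rfloor$. Then $K=M/s$ lies in $[K_0,2K_0]$, so $\lambda\le\lambda_s\le4\lambda$. Since $K\ge3/2$ and $K\ge M\lambda$,

$$\log K-1+1/K\ge c\log(2+K)\ge c\log(2+M\lambda).$$

Now combine Proposition 3 with $\bar\lambda(\Xi)\le\lambda_s$.

The lower bound in (a) follows from Proposition 2, because $L=\log(M/\lambda)\le2\log(1/\lambda)$.

For the upper bound in (a), first suppose that $\lambda\le M^{-4}$. Then $n\ge c\log(1/\lambda)$ in (4). Proposition 4 and $\bar\lambda(\Xi)\le\lambda$ give $\bar\lambda(\Xi)\le C\kappa\lambda$.

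If $\lambda>M^{-4}$, then $\log(1/\lambda)\le4\sqrt R$, and so

$$\log(1+R)\le C\log\{1+R/\log(1/\lambda)\}.$$

When $\lambda\le1/(4M)$, Proposition 4 again gives $\bar\lambda(\Xi)\le C\kappa\lambda$. When $1/(4M)<\lambda\le1/M$, use $\Lambda(M,R,\lambda)\le\Lambda(M,R,1/M)$ and part (b). $\square$

### 6.6 Proof of Proposition 5

Let $\mu$ be the marginal distribution of $X_1$ under $F$, and write $Y_j=Y(X_j)$. As in (2), $F$ has density $1+Y_1'Y_2$ with respect to $\mu\otimes\mu$.

*Upper bounds.* We show that $CM/\lambda^2$ observations suffice for any conditionally iid pair with $|Y|\le1/2$ and $J(X)\succeq\lambda I$. The argument does not use Assumption 1. It therefore applies also to the partitioned variables from Proposition 2, with $c\kappa\lambda$ in place of $\lambda$.

Take a version of $Y$ with $|Y|\le1/2$ everywhere, and let $U=J(X)^{-1/2}Y$. Group $2q$ observations into $q$ pairs. From a pair $(X_1,X_2)$, $(\tilde X_1,\tilde X_2)$, form

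$$D_j=\{U(X_j)-U(\tilde X_j)\}/\sqrt2,\qquad j=1,2.$$

Then $|D_j|^2\le B:=1/(2\lambda)$. Under any distribution, $ED_1D_2'=\operatorname{cov}(U(X_1),U(X_2))$.

Let $\hat A$ be the symmetric part of the sample mean of $D_1D_2'$. Let $\hat G$ be the sample mean of $|D_1|^2D_2D_2'$. Reject $H_0$ when

$$\hat A\succeq(\lambda/2)I\qquad\text{and}\qquad\hat G\preceq4dI.$$

Under $F$, we have $E\hat A=J(X)$. The density of two observations with respect to $\mu^{\otimes4}$ is at most $(5/4)^2<2$. Under $\mu^{\otimes4}$, the vectors $D_1,D_2$ are independent with identity second moments. For each unit vector $w$, the variable $V_w=(w'D_1)(w'D_2)$ thus has $|V_w|\le B$ and $E_FV_w^2\le2$. Bernstein's inequality and a $1/4$-net of the sphere give

$$\mathbb P_F(\|\hat A-J(X)\|>\lambda/2)\le2\cdot9^d\exp(-q\lambda^2/70).$$

Also, $E_F\hat G\preceq2dI$, and the expected squared Frobenius norm of $\hat G-E_F\hat G$ is at most $2B^2d^2/q$. The second condition for rejection therefore fails with probability at most $B^2/(2q)$.

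Under $H_0$, the cross-covariance matrix has rank at most $M-2=d-1$. Hence $EV_w=0$ for some unit vector $w$. Let $g$ be the mean of $|D_1|^2(w'D_2)^2$. This variable lies in $[0,B^2]$ and dominates $V_w^2$.

If $g\le8d$, Chebyshev's inequality bounds the probability of the first condition by $32d/(q\lambda^2)$. If $g>8d$, it bounds the probability of the second by $4B^2/(qg)\le B^2/(2q)$. Thus the test detects $F$ when $q\ge Cd/\lambda^2$.

*Lower bounds.* Let $F$ be the law of a conditionally iid pair from (4). Then $|Y|\le1/(2\sqrt M)$, so $F\in\mathcal F(M,\lambda)$.

For a unit vector $w\in\mathbb R^d$, let $z_1,\dots,z_{M-1}$ be the vertices of a regular simplex in $w^\perp$ with mean zero and second-moment matrix $I-ww'$. When $M=2$, take $z_1=0$. Since $|z_i|^2=M-2$, each $1+z_i'Y$ is a probability density with respect to $\mu$. Mix conditionally iid pairs from these densities with equal proportions. The result is a distribution $F_w$ in $H_0$, with density

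$$1+Y_1'(I-ww')Y_2.$$

Fix the two partitions, and write $J_j=J(\Xi^j)$. The laws of the partitioned data are obtained by replacing $Y_j$ with its cell mean $\bar Y_j$. Put

$$f=1+\bar Y_1'\bar Y_2\ge1/2,\qquad\delta_w=(w'\bar Y_1)(w'\bar Y_2),\qquad\gamma=2\operatorname{tr}(J_1+J_2)/d.$$

The eigenvectors of $J_1+J_2$ with eigenvalues at most $\gamma$ span a subspace $\mathcal E$ of dimension $d_0\ge d/2$.

Let $w$ and $\tilde w$ be independent and uniform on the unit sphere of $\mathcal E$. Let $\chi^2$ be the chi-squared divergence of $\mathbb E F_w^{\otimes N}$ from $F^{\otimes N}$, computed for the partitioned data. Since $\int\delta_w\,d\mu^{\otimes2}=0$,

$$1+\chi^2=\mathbb E\{1+K(w,\tilde w)\}^N,\qquad K(w,\tilde w)=\int\frac{\delta_w\delta_{\tilde w}}f\,d\mu^{\otimes2}.$$

Define

$$K_0(w,\tilde w)=2\int\delta_w\delta_{\tilde w}\,d\mu^{\otimes2}=2(w'J_1\tilde w)(w'J_2\tilde w).$$

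Both $K$ and $K_0-K$ are positive semidefinite kernels. By the Schur product theorem, so are the pointwise powers $K^i$ and the differences $K_0^i-K^i$. Therefore $0\le\mathbb EK^i\le\mathbb EK_0^i$ for all $i\ge1$. Expanding the $N$th power, and then using $2xy\le x^2+y^2$ and the Cauchy–Schwarz inequality, gives

$$1+\chi^2\le\mathbb Ee^{NK_0}\le\max_{j=1,2}\mathbb E\exp\{2N(w'J_j\tilde w)^2\}.$$

The projection of $J_j\tilde w$ on $\mathcal E$ has length at most $\gamma$. The even moments of a coordinate of $w$ in $\mathcal E$ are at most those of $N(0,1/d_0)$. Hence, if $N\gamma^2\le d_0/8$,

$$1+\chi^2\le(1-4N\gamma^2/d_0)^{-1/2}\le\sqrt2.$$

The total variation distance is then less than $1/3$, whereas detection requires at least $1/2$. Detection thus requires $N\gamma^2>d/16$.

Section 6.5 shows that $\gamma\le C\kappa\lambda$ for all partitions of (4) into $R$ cells. This proves $N_R(F)\ge cM/(\kappa\lambda)^2$. Without partitioning, the same argument applies with $J_1=J_2=\lambda I$ and gives $N_\infty(F)\ge cM/\lambda^2$. $\square$
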